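# WATERLINE: SUPPORT EXHAUSTION IN $G$-OPTIMAL WORKFLOW MEASUREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that draws distinct query–workflow pairs from a $G$-optimal design stops when the design's support runs out. We determine when this happens for random query features. Classical theory places a minimal support in dimension $d$ between $d$ and $d(d+1)/2$ points. For $N$ Gaussian queries, the correct exponent is $3/2$. The design begins to discard queries at the sharp threshold $N=d^{3/2}/\sqrt{6\log d}$. For $N\gg d^{3/2}$, and up to nearly exponential $N$, it retains $(1+o(1))\,d^{3/2}\sqrt{\log(N/d^{3/2})}$ queries. These counts follow from a water-filling law: to first order, the optimal weights depend only on the feature norms. The law extends to an intercept and to bounded symmetric coordinates, where the constants depend on the fourth moment. Multivariate $t_\nu$ features instead retain at most $(1+\nu/2)d$ queries in expectation, for every $N$. The same results count the contact points of minimum-volume ellipsoids enclosing random samples.

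## 1 INTRODUCTION

SparseBank measures part of a query–workflow table under a $G$-optimal design and completes the rest by least squares (Anonymous, 2027). Its deduplicated sampler executes each supported pair at most once. On both APPS and CodeContests, the non-negligible weights cover 288 of 800 pairs and 36 of 100 tasks. This support caps the APPS budget and triggers an exploration mixture on CodeContests.

SparseBank computes this number for each table. We ask what determines it. Does a larger query population give the sampler more pairs to measure? When does the design first omit a query, and which queries does it omit?

Counting parameters suggests that a large generic population should have a support of order $d^2$. For Gaussian features this prediction fails unless $N$ is exponential in $d$. Squared norms fluctuate on the relative scale $d^{-1/2}$. The design gives each query a weight proportional to its excess above a common level, which we call the *waterline*. When the weights are scaled to sum to $d$, each is of order $d^{-1/2}$, so about $d^{3/2}$ queries lie above the waterline.

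We prove this description with sharp constants and transfer it to query–workflow tables. We also give an upper bound that holds at every sample size.

## 2 RELATED WORK

**Design supports and contact points.** $G$-optimality is equivalent to $D$-optimality (Kiefer & Wolfowitz, 1960) and dual to the minimum-volume enclosing ellipsoid problem (Todd, 2016). John (1948) gives the quadratic bound on the number of contact points needed. Gruber (1988) shows that a convex body typical in Baire category attains it. Approximately optimal designs can have $O(d)$ points; see Liu et al. (2026) for a recent formulation. Our subject is the exact optimum. Harman & Pronzato (2007) give deterministic tests that exclude individual points from its support. Bowman & Heath (2023) observe that kurtosis affects the performance of ellipsoid solvers. We know of no earlier high-dimensional asymptotic for the support size.

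**Selection by distance.** For elliptical covariates in fixed dimension, Reuter & Schwabe (2023) show that the optimal subsample of a prescribed fraction lies outside an ellipsoid. Here the weights are unconstrained, and the retained fraction is the unknown.

**Random convex programs.** Hsu et al. (2021) and Ardeshir et al. (2021) study when every training point is a support vector. Our threshold answers the analogous question for optimal design. Ellipsoid fitting asks whether *some* ellipsoid passes through all $N$ Gaussian points, which remains possible for $N$ of order $d^2$ (Hsieh et al., 2023; Bandeira et al., 2024). The minimum-volume ellipsoid stops doing so much earlier.

**Proof techniques.** Counting active constraints by deleting one point follows Efron (1965) and Gärtner & Welzl (2001). Our scalar fixed-point equation uses the resolvent method of Silverstein & Bai (1995). The Gram estimate follows the decoupling argument in Vershynin (2012); related estimates are central to ellipsoid fitting. Optimality of product designs is classical (Schwabe, 1996).

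## 3 PROBLEM FORMULATION

There are $N>d$ queries whose features $x_1,\dots,x_N$ span $\mathbb R^d$. A *design* is a probability vector $\pi$ on $[N]=\{1,\dots,N\}$. We use the scaled weights $w=d\pi$ and write

$$M=\sum_i w_ix_ix_i^\top,\qquad A=M^{-1}.$$

A $G$-optimal design minimizes $\max_i x_i^\top Ax_i$. By the equivalence theorem of Kiefer & Wolfowitz (1960), the minimum is one and all optimal designs have the same $M$. A design is optimal exactly when

$$x_i^\top Ax_i\le 1\ \text{ for all } i,\qquad\text{with equality whenever } w_i>0. \tag{1}$$

Since $M\succeq w_ix_ix_i^\top$, optimal weights satisfy $w_i\le1$. The *support* is $\mathcal S=\{i:w_i>0\}$. An invertible linear change of features preserves $w$ and $\mathcal S$.

The set $\{x:x^\top Ax\le1\}$ is the minimum-volume centered ellipsoid containing the features. Supported points lie on its boundary. Adding an intercept coordinate corresponds to letting the center vary (Todd, 2016).

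For a workflow table, let $a_1,\dots,a_K$ span $\mathbb R^q$ and give the pair $(i,k)$ the product feature $z_{ik}=x_i\otimes a_k$. Deduplicated sampling from an exact $G$-optimal design on these pairs stops after selecting every supported pair. The *exhaustion budget* $m_{\rm ex}$ is the number of such pairs.

Throughout, $L=\log d$ and $(y)_+=\max(y,0)$. The standard normal tail function is $\bar\Phi$.

## 4 WATERLINE

### 4.1 WATER-FILLING WEIGHTS

Write $x_i=\sqrt{r_i}\,u_i$ with $r_i>0$ and $\|u_i\|_2=1$. The waterline is the unique $\theta>0$ for which the weights

$$\bar w_i=(1-\theta/r_i)_+\qquad\text{satisfy}\qquad\sum_i\bar w_i=d. \tag{2}$$

A heuristic motivates this definition. Suppose the inverse information matrix without query $i$ acts on $u_i$ like the scalar $1/\theta$. Restoring the query with weight $w_i$ gives it leverage $r_i/(\theta+w_ir_i)$. Condition (1) then gives (2). Theorem 2 justifies this approximation.

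### 4.2 REGULAR DIRECTIONS

A random unit vector $u$ is *regular with constant $C_0$* if $\mathbb E\,uu^\top\succeq I/(C_0d)$ and

$$\Pr\big(|u^\top Hu|>C_0k\|H\|_F/d\big)\le2e^{-k} \tag{3}$$

for every symmetric traceless $H$ and every $k\ge0$. Uniform directions and normalized random sign vectors are regular (Lemma 7).

### 4.3 THE COORDINATE MODEL

Fix a random variable $\xi$ with $\mathbb E\xi^2=1$ that is either standard Gaussian, or symmetric and bounded. In the *coordinate model*, all coordinates of all queries are independent copies of $\xi$. The first coordinate may instead be the constant one for every query. Set $v=\operatorname{Var}(\xi^2)$, so Gaussian features have $v=2$. Linear invariance covers Gaussian features with any nonsingular covariance; norms then refer to whitened coordinates.

## 5 THEORY

We begin with an upper bound at every sample size. We then locate the support, count it, and pass to workflow tables. Appendix A contains all proofs.

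**Theorem 1** (Finite-sample support bound)**.** *Let $x_i=\sqrt{R_i}\,g_i$, where $g_1,\dots,g_N$ are fixed nonzero vectors, any $N-1$ of which span $\mathbb R^d$. Let the variables $\log R_i$ be independent with density $e^{-\phi}$, where $\phi:\mathbb R\to\mathbb R$ is convex and differentiable. Then the optimal design is almost surely unique, and*

$$\mathbb E|\mathcal S|\le d\Big(1+\mathbb E\max_i\big(\phi'(\log R_i)\big)_+\Big). \tag{4}$$

*In particular, for all $N>d$, independent centered Gaussian features satisfy*

$$\mathbb E|\mathcal S|\le d+d^{3/2}\sqrt{\log(N+1)}+d\log(N+1), \tag{5}$$

*and independent centered multivariate $t_\nu$ features satisfy $\mathbb E|\mathcal S|\le(1+\nu/2)d$.*

The directions in (4) are arbitrary; only the norms need to be random. By (5), an expected Gaussian support of order $d^2$ requires exponentially many queries. Regular directions allow a two-sided description.

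**Theorem 2** (Water-filling law)**.** *Let $x_i=\sqrt{r_i}\,u_i$, with deterministic $r_i>0$ and independent directions that are regular with constant $C_0$. Let $L^6/d\le t\le L^{-2}$ and set $\delta=L^6\sqrt{t/d}$. Assume that*

$$\max_i\bar w_i\le t,\qquad \#\{i:r_i\ge\theta e^{-k\delta}\}\le L^2d^k/t\quad\text{for all integers }k\ge1. \tag{6}$$

*There is a constant $C=C(C_0)$ such that, with probability at least $1-C/\sqrt L$, the optimal design is unique, $\|w-\bar w\|_2\le CL^3$, and*

$$\{i:r_i\ge\theta e^{\delta}\}\ \subseteq\ \mathcal S\ \subseteq\ \{i:x_i^\top Ax_i=1\}\ \subseteq\ \{i:r_i\ge\theta e^{-\delta}\}. \tag{7}$$

The counting condition prevents too many queries from accumulating just below the waterline. The theorem places no separate restriction on $N$. Applying it to the coordinate model gives our main result.

**Theorem 3** (Support size and coverage threshold)**.** *Consider the coordinate model with $v>0$. Let $d\to\infty$ with $dL^4\le N\le\exp(d/L^{30})$. For a standard normal $g$, define $\alpha$ and $\zeta$ by*

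$$\alpha=\frac{N\sqrt v}{d^{3/2}},\qquad \alpha\,\mathbb E(g-\zeta)_+=1.$$

*The optimal design is unique with probability tending to one. In probability,*

$$\frac{|\mathcal S|}{N\bar\Phi(\zeta)}\to1,\qquad \|\pi-\bar w/d\|_1\to0. \tag{8}$$

*In particular, if $\alpha\to\infty$, then in probability*

$$|\mathcal S|=(1+o(1))\,d^{3/2}\sqrt{\frac{2\log\alpha}{v}}. \tag{9}$$

*Fix $\varepsilon>0$ and let $N_\star=d^{3/2}/\sqrt{3v\log d}$. Then $\Pr(\mathcal S=[N])$ tends to one if $N\le(1-\varepsilon)N_\star$, and to zero if $N\ge(1+\varepsilon)N_\star$.*

Thus the first query is omitted near $N_\star$, and a constant fraction is omitted at $N\asymp d^{3/2}$. Beyond that scale, the support grows like the square root of a logarithm. The leading constant in (5) is exact in this range whenever $\log N\gg\log d$.

Variation in the norms causes the exponent $3/2$. Removing it postpones the first omission.

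**Corollary 4** (Equal norms)**.** *Suppose all features have the same norm, and their directions are independent and regular with a fixed constant. If $d\to\infty$ and $dL^2\le N\le d^2/L^{12}$, then $\Pr(\mathcal S=[N])\to1$.*

The last result converts query counts into measurement budgets.

**Corollary 5** (Exhaustion of a workflow table)**.** *Suppose the optimal query design $\pi$ is unique. Every $G$-optimal design on the product features has query marginal $\pi$, so $|\mathcal S|\le m_{\rm ex}\le K|\mathcal S|$. If the $a_k$ are linearly independent, its support is $\mathcal S\times[K]$.*

*In the latter case, assume the setting of Theorem 3, and let $V$ sum $z_{ik}z_{ik}^\top$ over the support. Then, in probability,*

$$\max_{i,k}z_{ik}^\top V^{-1}z_{ik}=(1+o(1))\,\frac{dK}{m_{\rm ex}}. \tag{10}$$

*The same formula holds if the first $|\mathcal S|$ queries replace $\mathcal S$.*

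**Coverage and prediction variance.** With Gaussian queries and workflow indicators, deduplication stops after about $Kd^{3/2}\sqrt{\log(N/d^{3/2})}$ executions when $N\gg d^{3/2}$. It has then run every workflow on a vanishing fraction of the queries. SparseBank's supports, with $288=36\times8$ pairs, also consist of complete rows.

The value $dK/m_{\rm ex}$ is the smallest possible maximum leverage for $m_{\rm ex}$ measurements. Ignoring the optimal weights at exhaustion therefore costs nothing to first order. An arbitrary fixed set of equally many queries does just as well. A small support alone is thus no evidence of a large variance reduction.

## 6 LIMITATIONS

Theorem 3 is asymptotic, and its logarithmic exponents are not optimized. Outside its range of $N$, we prove only the upper bounds of Theorem 1. We do not prove that the constant $1+\nu/2$ is sharp, or locate the exact threshold for equal norms.

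SparseBank's text features have low dimension, do not have independent coordinates, and are not an exact tensor product. Our results do not predict its count of 36 tasks. They concern design geometry and do not explain its regret differences on observed tables. Normalizing features also changes the linear model, so Corollary 4 does not by itself recommend normalization.

## 7 CONCLUSION

For regular random features, a $G$-optimal design is approximately a threshold rule on norms. The spread of those norms determines when deduplicated acquisition runs out. Multivariate $t$ features give a support of order $d$, and equal norms preserve every query almost up to $N=d^2$. Gaussian features lie between these cases, at $d^{3/2}$.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. No experiments were run, and the proofs have not been machine-checked.

## A COMPLETE PROOFS

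### A.1 Notation and cited results

For symmetric matrices, $\langle P,Q\rangle=\operatorname{tr}(PQ)$, $\|P\|$ is the operator norm, and $P^\circ=P-(\operatorname{tr}P/d)I$ is the traceless part. Constants $c,C>0$ may depend on $C_0$ or on the law of $\xi$. From Section A.3 onward, $d$ is sufficiently large.

A variable $X$ has *scale* $\sigma$ if $\Pr(|X|>k\sigma)\le2e^{-k}$ for all $k\ge0$. Up to constants, this is equivalent to $\|X\|_{L^p}\le p\sigma$ for all $p\ge1$. Scales therefore add, up to constants. We use four published results.

**(F1) Matrix Chernoff** (Tropp, 2012). Let $Y_j$ be independent positive semidefinite $d\times d$ matrices with $\|Y_j\|\le\rho$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\sum_j\mathbb EY_j$. For $0<\varepsilon<1$, the spectrum of $\sum_jY_j$ lies in $[(1-\varepsilon)\mu_-,(1+\varepsilon)\mu_+]$ except with probability $2d\exp(-\varepsilon^2\mu_-/(3\rho))$.

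**(F2) Expected norm** (Tropp, 2016). Independent positive semidefinite $n\times n$ matrices satisfy

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+C\log(2n)\,\mathbb E\max_j\|Y_j\|.$$

**(F3) Hanson–Wright** (Rudelson & Vershynin, 2013). If $g$ has independent standard Gaussian or random sign entries, then $g^\top Hg-\operatorname{tr}H$ has scale $C\|H\|_F$.

**(F4) Cramér's theorem** (Petrov, 1975, Chapter VIII). Let $Z$ be the standardized sum of $n$ independent copies of a fixed nonconstant variable whose moment generating function is finite near zero. There is a function $\lambda$, analytic near zero, such that

$$\Pr(Z\ge z)=(1+o(1))\,\bar\Phi(z)\exp\big(z^3n^{-1/2}\lambda(z/\sqrt n)\big)$$

uniformly on $0\le z\le z_n$, for any $z_n=o(\sqrt n)$.

### A.2 Deleted queries and the finite-sample bound

Let $A_{-i}$ be the matrix $A$ of the optimal design without query $i$, and set $\ell_i=x_i^\top A_{-i}x_i$.

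**Lemma 6** (Weight forced by a deleted query)**.** *Suppose the features other than $x_i$ span $\mathbb R^d$. If $\ell_i<1$, every optimal design has $w_i=0$. If $\ell_i>1$, every optimal design has $w_i\ge1-1/\ell_i$.*

*Proof.* If $\ell_i<1$, the design without $i$ satisfies (1) for the full population. Hence $A=A_{-i}$, and (1) forces $w_i=0$.

Let $\ell_i>1$. Then $w_i>0$, since otherwise $A=A_{-i}$ would violate (1). Change coordinates so that $A=M=I$, and write $B=A_{-i}$. All features now have norm at most one, and $\|x_i\|_2=1$. Condition (1) for the smaller population gives

$$\operatorname{tr}B=\sum_jw_j\,x_j^\top Bx_j\le d+w_i(\ell_i-1).$$

The matrix $B^{-1}$ is a nonnegative combination of the $x_jx_j^\top$ with total weight $d$, so $\operatorname{tr}B^{-1}\le d$. Also $B+B^{-1}-2I\succeq0$, and $x_i^\top B^{-1}x_i\ge1/\ell_i$ by Cauchy–Schwarz. Therefore

$$w_i(\ell_i-1)\ge\operatorname{tr}(B+B^{-1}-2I)\ge x_i^\top(B+B^{-1}-2I)x_i\ge\frac{(\ell_i-1)^2}{\ell_i}.\qquad\square$$

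*Proof of Theorem 1.* Put $Y_i=\log R_i$. Then $\ell_i=e^{Y_i-s_i}$, where $s_i=-\log(g_i^\top A_{-i}g_i)$ is independent of $Y_i$. Almost surely no $\ell_i$ equals one. By Lemma 6, every optimal design then has support $\{i:\ell_i>1\}$.

Suppose two optimal designs differ. The line through them preserves $M$ and the total weight. Following it until a weight vanishes gives an optimal design with smaller support, a contradiction. This proves uniqueness.

Let $b_i(y)=(1-e^{s_i-y})_+$. This function is bounded and Lipschitz, and $b_i+b_i'=\mathbf 1\{y>s_i\}$ almost everywhere. Conditional on $s_i$, integration by parts gives $\mathbb E\,b_i'(Y_i)=\mathbb E\,b_i(Y_i)\phi'(Y_i)$. Thus

$$\mathbb E|\mathcal S|=\mathbb E\sum_ib_i(Y_i)\big(1+\phi'(Y_i)\big).$$

Lemma 6 gives $0\le b_i(Y_i)\le w_i$. Since $\sum_iw_i=d$, this proves (4).

For standard Gaussian features, condition on the directions and take $R_i\sim\chi^2_d$. Then $\phi'(\log R)=(R-d)/2$. For $0<\beta<1/2$, we have $\log\mathbb Ee^{\beta(R-d)}\le d\beta^2/(1-2\beta)$. Jensen's inequality gives

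$$\mathbb E\max_i(R_i-d)_+\le\inf_\beta\Big\{\frac{\log(N+1)}\beta+\frac{d\beta}{1-2\beta}\Big\}=2\sqrt{d\log(N+1)}+2\log(N+1),$$

which proves (5). For multivariate $t_\nu$ features, condition on Gaussian vectors $g_i$ and take $R_i\sim\nu/\chi^2_\nu$. Then $\phi'(y)=\nu(1-e^{-y})/2\le\nu/2$. □

### A.3 Geometry of regular directions

In the coordinate model, let $x'\in\mathbb R^{d'}$ be the non-intercept part of $x$, so $d'\in\{d-1,d\}$. The *radial data* of $x$ are $\|x'\|_2$ in the Gaussian case. In the bounded case they are the multiset of absolute values of the coordinates of $x'$.

**Lemma 7** (Conditional regularity)**.** *Given radial data with $d/2\le\|x\|_2^2\le2d$, the direction of $x$ is regular with a constant depending only on $\xi$. Conditionally, $\mathbb Ex'=0$ and $\mathbb Ex'x'^\top=(\|x'\|_2^2/d')I$.*

*Proof.* Conditionally, $x'$ is uniform on a sphere or is a uniformly signed and permuted bounded vector. Symmetry gives the moment identities and the lower bound on $\mathbb Euu^\top$. We claim that $x'^\top H'x'$ minus its mean has scale $C\|H'\|_F$ for every symmetric $H'$.

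On the sphere we may assume that $H'$ is traceless. Write a standard Gaussian vector as $g=\|g\|_2\,\omega$. Independence of norm and direction gives $\mathbb E|g^\top H'g|^p\ge(d')^p\,\mathbb E|\omega^\top H'\omega|^p$ for $p\ge1$. The claim follows from (F3).

In the bounded case, apply (F3) to the off-diagonal terms after conditioning on the permutation. The diagonal terms involve a random permutation of bounded numbers. Its entries are negatively associated (Joag-Dev & Proschan, 1983). Hoeffding's bound therefore applies separately to the sums with $H'_{jj}>0$ and with $H'_{jj}<0$. This proves the claim.

Taking $H'=hh^\top$ shows that $h^\top x'$ has scale $C\|h\|_2$. With an intercept, a traceless $H$ gives

$$x^\top Hx=H_{11}+2h^\top x'+x'^\top H'x',\qquad\operatorname{tr}H'=-H_{11},$$

where $h$ and $H'$ are blocks of $H$. Each term has scale $C\|H\|_F$. Without an intercept only the last term occurs, and it has mean zero. Dividing by $\|x\|_2^2$ proves (3). □

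**Lemma 8** (Two uniform estimates)**.** *Let $u_1,\dots,u_n$ be independent and regular, with $d\le n\le d^2/L^4$. With probability at least $1-C/\sqrt L$,*

$$\tfrac12\|h\|_2\le\Big\|\Big(\sum_ih_iu_iu_i^\top\Big)^{\!\circ}\Big\|_F\le2\|h\|_2\qquad\text{for all }h\in\mathbb R^n, \tag{11}$$

$$\Big\|\sum_ih_iu_iu_i^\top\Big\|\le CL\qquad\text{for all }h\in[0,1]^n\text{ with }\sum_ih_i=d. \tag{12}$$

*Proof.* Let $P_i=(u_iu_i^\top)^\circ$ and $G_{ij}=\langle P_i,P_j\rangle$. Then $G=(1-1/d)I+G_0$, where $G_0$ has zero diagonal. Since $G_{ij}=u_i^\top P_ju_i$, condition (3) gives $\mathbb E\max_{i\ne j}G_{ij}^2\le CL^2/d^2$.

Fix $J\subseteq[n]$ and condition on the directions outside $J$. The rows $\gamma_j$ of the block $G_{J,J^c}$ are independent. By (3),

$$\mathbb E(\gamma_j^\top h)^2\le\frac C{d^2}\Big\|\sum_{k\notin J}h_kP_k\Big\|_F^2\le\frac C{d^2}\|G_{J^c,J^c}\|\,\|h\|_2^2.$$

Apply (F2) to $\sum_{j\in J}\gamma_j\gamma_j^\top$ and remove the conditioning:

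$$\mathbb E\|G_{J,J^c}\|^2\le\frac{Cn}{d^2}\big(1+\mathbb E\|G_0\|\big)+\frac{CnL^3}{d^2}.$$

Pad these blocks with zeros. Then $G_0$ is four times their average over all $J$. Consequently $(\mathbb E\|G_0\|)^2\le CL^{-4}(1+\mathbb E\|G_0\|)+C/L$, so $\mathbb E\|G_0\|\le C/\sqrt L$. Markov's inequality gives $\|G_0\|\le1/2$ with the required probability. This implies (11).

For a unit vector $a$, apply (3) to $aa^\top-I/d$. It gives $\mathbb E\exp(cd\langle a,u_i\rangle^2)\le e$. For $|J|=d$, it follows that

$$\Pr\Big(\sum_{i\in J}\langle a,u_i\rangle^2>y\Big)\le e^{d-cdy}.$$

Take $y=CL$. A union bound over a $1/4$-net of size $9^d$ and at most $e^{2dL}$ sets $J$ proves (12) for indicators of $d$-element sets, except with probability $e^{-d}$. Every admissible $h$ is a convex combination of these indicators. □

### A.4 The water-filling law

Assume the hypotheses of Theorem 2, and rescale the features so that $\theta=1$. Define

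$$T=\{i:r_i\ge e^{-\delta}\},\qquad n=|T|,\qquad y_i=r_i\bar w_i=(r_i-1)_+,\qquad W=\sqrt{dt},\qquad\eta=W/d.$$

The hypotheses give

$$d\le n\le d^2/L^4,\qquad\eta\sqrt n\le L,\qquad W\ge L^3,\qquad\delta=L^6\eta=o(1).$$

On $T$ we have $1/2\le r_i\le2$. Hence $y_i\le2t$ and $\|y\|_2\le2\|\bar w\|_2\le2W$.

Call $U\subseteq T$ *admissible* if it omits at most one element of $T$. Set

$$\bar M_U=\sum_{i\in U}\bar w_ix_ix_i^\top=\sum_{i\in U}y_iu_iu_i^\top,\qquad\bar A_U=\bar M_U^{-1}.$$

We show that these matrices nearly satisfy (1), and then compare them with the exact optima.

**Lemma 9** (Approximate optimality)**.** *With probability at least $1-C/\sqrt L$, estimates (11) and (12) hold on $T$, and every admissible $U$ satisfies*

$$cI\preceq\bar M_U\preceq CI,\qquad\|\bar M_U^\circ\|_F+\|\bar A_U^\circ\|_F\le CW,\qquad|\operatorname{tr}\bar A_U/d-1|\le CL\eta,$$

$$x_i^\top\bar A_Ux_i=\min(1,r_i)+e_i,\qquad|e_i|\le CL\eta\quad(i\in U). \tag{13}$$

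*Proof.* Work on the event of Lemma 8. Regularity gives $cI\preceq\mathbb E\bar M_T\preceq CI$, and each summand has norm at most $2L^{-2}$. By (F1), the spectral bounds hold for $\bar M_T$ except with probability $2de^{-cL^2}$. They persist after deleting two summands.

Fix $U$ and drop its subscript. Put $\bar m=\operatorname{tr}\bar M/d\in[1/2,2]$. Estimate (11) gives $\|\bar M^\circ\|_F\le4W$. The identity $\bar A-\bar m^{-1}I=-\bar A\bar M^\circ/\bar m$ then gives $\|\bar A^\circ\|_F\le CW$.

For $i\in U$, the matrix $B_i=(\bar M-y_iu_iu_i^\top)^{-1}$ does not depend on $u_i$. Apply (3) whenever it exists, and take a union bound over at most $d^4$ pairs $(U,i)$. Except with probability $1/d$, this gives $|u_i^\top B_i^\circ u_i|\le CL\|B_i^\circ\|_F/d$ for all pairs.

The difference $B_i-\bar A$ has rank at most one and norm at most $C$. Writing $\tau=\operatorname{tr}\bar A/d\in[c,C]$, we obtain $u_i^\top B_iu_i=\tau+O(L\eta)$. The Sherman–Morrison formula gives

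$$u_i^\top\bar Au_i=\frac{u_i^\top B_iu_i}{1+y_i\,u_i^\top B_iu_i}=\frac\tau{1+y_i\tau}+O(L\eta). \tag{14}$$

Multiply by $y_i$ and sum over $U$. Since $\langle\bar A,\bar M\rangle=d$,

$$d=\psi(\tau)+O(dL\eta),\qquad\text{where }\psi(z)=\sum_{i\in U}\frac{y_iz}{1+y_iz}.$$

Here $\psi(1)=\sum_{i\in U}\bar w_i\in[d-1,d]$, and $\psi'\ge d/2$ between $1$ and $\tau$. Thus $\tau=1+O(L\eta)$. Substituting into (14) and using $r_i/(1+y_i)=\min(1,r_i)$ proves (13). □

**Lemma 10** (Stability of the optimum)**.** *On the event of Lemma 9, let $w$ be an optimal design on an admissible $U$, with inverse information matrix $A_U$. Then $\sum_{i\in U}(w_i-\bar w_i)^2\le CL^6$ and*

$$|\operatorname{tr}A_U/d-1|\le CL^5\eta,\qquad\|A_U^\circ\|_F\le CL^2W. \tag{15}$$

*Proof.* Drop the subscript $U$ and write $\Delta_i=w_i-\bar w_i$ for $i\in U$. Define

$$D=\langle\bar A-A,\,M-\bar M\rangle=\sum_{i\in U}\Delta_i\big(x_i^\top\bar Ax_i-x_i^\top Ax_i\big).$$

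Conditions (1) and (2) give, respectively,

$$\Delta_i(1-x_i^\top Ax_i)=-\bar w_i(1-x_i^\top Ax_i)\le0,$$

$$\Delta_i(\min(1,r_i)-1)=w_i(\min(1,r_i)-1)\le0.$$

By (13), it follows that

$$D\le\sum_i\Delta_ie_i\le CL\eta\sqrt n\,\|\Delta\|_2\le CL^2\|\Delta\|_2. \tag{16}$$

The identity $\bar A-A=\bar A(M-\bar M)A$ gives $D=\|\bar A^{1/2}(M-\bar M)A^{1/2}\|_F^2$. The same formula holds with the matrices and their inverses exchanged. Hence

$$D\ge\frac{\|M-\bar M\|_F^2}{\|M\|\,\|\bar M\|},\qquad D\ge\frac{\|A-\bar A\|_F^2}{\|A\|\,\|\bar A\|}. \tag{17}$$

Since $w_i\le1$ and $r_i\le2$, estimate (12) gives $\|M\|\le CL$. Estimate (11) gives $\|M-\bar M\|_F\ge\|\Delta\|_2/4$. The first inequality in (17) therefore yields $\|\Delta\|_2^2\le CLD$. Together with (16), this proves

$$\|\Delta\|_2\le CL^3,\qquad D\le CL^5.$$

Now use $\|A\|\le C+\|A-\bar A\|_F$ in the second inequality of (17). It gives $\|A-\bar A\|_F\le C(1+D)\le CL^5$. Since $W\ge L^3$, the Frobenius bound in (15) follows.

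The trace needs a separate argument. Conditions (1) and (13) give

$$\langle A,\bar M\rangle\le d,\qquad\langle\bar A,M\rangle\le d+CLW.$$

These two quantities sum to $2d+D\ge2d$. Thus $|\langle A-\bar A,\bar M\rangle|\le CLW$. Writing $\bar M=\bar mI+\bar M^\circ$, we obtain

$$\bar m\,|\operatorname{tr}(A-\bar A)|\le CLW+\|A-\bar A\|_F\|\bar M^\circ\|_F\le CL^5W.$$

The trace estimate of Lemma 9 completes the proof. □

*Proof of Theorem 2.* For admissible $U$, let $\mathcal G_U$ be the event that $A_U$ exists and satisfies (15). This event depends only on the directions in $U$, and it contains the event of Lemma 9. On $\mathcal G_U$,

$$|\operatorname{tr}A_U/d-1|\le C\delta/L,\qquad\|A_U^\circ\|_F/d\le C\delta/L^4.$$

For $j\notin U$ and $k\ge1$, independence and (3) therefore give

$$\Pr\big(\mathcal G_U\cap\{|u_j^\top A_Uu_j-1|>k\delta/2\}\big)\le2e^{-ckL^4}. \tag{18}$$

First take $U=T$. Each $j\notin T$ satisfies $e^{-(k+1)\delta}\le r_j<e^{-k\delta}$ for one integer $k\ge1$. By (6), at most $d^{k+2}$ queries have a given $k$. The corresponding probabilities in (18) sum to at most $1/d$. Outside these exceptions, on $\mathcal G_T$,

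$$x_j^\top A_Tx_j\le e^{-k\delta}(1+k\delta/2)<1\qquad(j\notin T).$$

Thus an optimal design on $T$ satisfies (1) for the whole population. Hence $A=A_T$, and all contact points lie in $T$. All optimal designs have the same $M$, so (11) implies uniqueness. Lemma 10 gives $\|w-\bar w\|_2\le CL^3$.

Next let $r_j\ge e^\delta$, and apply (18) with $U=T\setminus\{j\}$ and $k=1$. There are at most $d^2$ such queries. Except with probability $1/d$, on the event of Lemma 9 they all satisfy

$$x_j^\top A_{T\setminus\{j\}}x_j\ge e^\delta(1-\delta/2)>1.$$

If $w_j$ were zero, $w$ would be optimal on $T\setminus\{j\}$. Then $A=A_{T\setminus\{j\}}$, contradicting (1). This proves (7). □

*Proof of Corollary 4.* Normalize $r_i=1$ and take $t=d/N$. Then $\bar w_i=t$ and $\theta=1-t$, so the hypotheses of Theorem 2 hold. The bound $N\le d^2/L^{12}$ is equivalent to $\delta\le t$. Thus $\theta e^\delta\le1$, and (7) includes every query. □

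### A.5 Counting queries above the waterline

Assume the setting of Theorem 3. Write $r_i=d(1+\sigma Z_i)$ with $\sigma=\sqrt{vd'}/d$. The $Z_i$ are independent standardized sums. All asymptotic statements about random quantities in this section hold in probability.

Put $z_\ast=2\sqrt{\log N}=o(\sqrt d)$. By (F4), applied to both tails, $\max_i|Z_i|\le z_\ast$ with probability tending to one. In particular, $r_i=(1+o(1))d$ uniformly. Define $\hat z$ by $\theta=d(1+\sigma\hat z)$. Equation (2) becomes

$$\bar w_i=(1+o(1))\,\sigma(Z_i-\hat z)_+,\qquad\sum_i(Z_i-\hat z)_+=(1+o(1))\frac N\alpha. \tag{19}$$

Set $s=N\bar\Phi(\zeta)$ and $b=d/(s\sigma)$. These are the predicted support size and the predicted mean excess of a supported $Z_i$. Let $\mathcal N(z)=\#\{i:Z_i\ge z\}$.

**Lemma 11** (Radial counts)**.** *We have $cdL^4\le s\le Cd^2/L^{15}$. For every deterministic sequence $\varepsilon_d\to0$, of either sign, $\mathcal N(\hat z+\varepsilon_db)=(1+o(1))s$. With probability tending to one,*

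$$\max_iZ_i\le\hat z+CLb,\qquad\mathcal N(\hat z-kb)\le L^{1/4}se^{Ck}\quad\text{for all integers }k\ge1. \tag{20}$$

*Proof.* By passing to subsequences, it suffices to treat three cases.

*Case $\alpha\to0$.* Here $s\sim N$ and $b\sim1/\alpha$. Since $N^{-1}\sum_i|Z_i|$ is bounded in probability, (19) gives

$$\hat z=-(1+o(1))/\alpha. \tag{21}$$

Chebyshev's inequality gives the asymptotic count. The bounds (20) follow from $z_\ast\le C\sqrt L$ and $\mathcal N\le N$.

*Case $\alpha\to\alpha_0\in(0,\infty)$.* The central limit theorem and the bounded variance of $Z_i$ give, for each fixed $z$,

$$\frac1N\sum_i(Z_i-z)_+\to\mathbb E(g-z)_+,\qquad\frac{\mathcal N(z)}N\to\bar\Phi(z).$$

Monotonicity and (19) give $\hat z-\zeta\to0$, and then the asymptotic count. Since $s\asymp N$ and $b\asymp1$, the bounds (20) follow as before.

*Case $\alpha\to\infty$.* The relation $\mathbb E(g-z)_+\sim\bar\Phi(z)/z$ gives

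$$\zeta\sim\sqrt{2\log\alpha},\qquad s\sim\frac{N\zeta}\alpha=\frac{\zeta d^{3/2}}{\sqrt v},\qquad b\sim\frac1\zeta. \tag{22}$$

Let $Q(z)=\Pr(Z_1\ge z)$, and let $\widetilde Q$ be its smooth approximation in (F4). The exponent in that approximation has derivative $O(z^2/\sqrt d)$. Hence, uniformly on $[0,z_\ast]$,

$$-(\log\widetilde Q)'(z)=(1+o(1))z+O(1).$$

We may therefore choose $z_0\sim\zeta$ with $N\widetilde Q(z_0)=s$. Note that $z_\ast-z_0\to\infty$. Integrating the logarithmic derivative gives

$$
\begin{aligned}
NQ(z_0+y/\zeta)&=(1+o(1))se^{-y}&&\text{for fixed }y\in\mathbb R,\\
NQ(z_0+y/\zeta)&\le2se^{-y/2}&&\text{for }0\le y\le\zeta(z_\ast-z_0),\\
NQ(z_0-y/\zeta)&\le Cse^{2y}&&\text{for }y\ge0.
\end{aligned}\tag{23}
$$

When the argument in the last line is negative, use $Q\le1\le3Q(0)$.

Fix $y$ and consider $\sum_i(\min(Z_i,z_\ast)-z_0-y/\zeta)_+$. By (23) and dominated convergence, its mean is $(1+o(1))se^{-y}/\zeta$. Its variance is $O(s/\zeta^2)$. Since $s\to\infty$, its ratio to its mean tends to one. The truncation is inactive with probability tending to one.

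Comparison with (19) and (22) now gives $\hat z=z_0+o(1/\zeta)$. Binomial concentration in the first line of (23), followed by monotonicity, gives the asymptotic count.

By (22), $s\le d^2$. The second line of (23) with $y=5L$ proves the first bound in (20); if this $y$ is out of range, use $\max_iZ_i\le z_\ast$. The third line and Markov's inequality give

$$\Pr\big(\mathcal N(z_0-3k/\zeta)>L^{1/4}se^{7k}\big)\le CL^{-1/4}e^{-k}.$$

Summing over $k\ge1$ proves the second bound.

In all three cases, $c\min(N,d^{3/2})\le s\le Cd^{3/2}\sqrt{\log N}$. The assumed range of $N$ gives the stated bounds on $s$. □

*Proof of Theorem 3.* Condition on the radial data. With probability tending to one, Lemma 7 makes the independent directions regular with a common constant. Apply Theorem 2 with $t=L^{3/2}d/s$. Lemma 11 gives $L^6/d\le t\le L^{-2}$ and

$$\frac{\delta}{\sigma b}=\frac{L^{27/4}\sqrt s}{d}\le CL^{-3/4}. \tag{24}$$

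We verify (6). By (19) and (20), $\max_i\bar w_i\le CLd/s\le t$. Since $\theta\le2d$, estimate (24) shows that $r_i\ge\theta e^{-k\delta}$ implies $Z_i\ge\hat z-kb$. The number of such queries is at most

$$L^{1/4}se^{Ck}\le L^{1/2}sd^{k-1}=L^2d^k/t.$$

By (24), the levels $\theta e^{\pm\delta}$ correspond to $Z=\hat z\pm o(b)$. Lemma 11 shows that both outer sets in (7) have $(1+o(1))s$ elements. This proves the first limit in (8), and (22) gives (9). Both $w$ and $\bar w$ are supported on the larger set, so

$$\|\pi-\bar w/d\|_1\le C\sqrt s\,L^3/d\to0.$$

It remains to locate the threshold. Along a subsequence on which $\alpha$ is bounded away from zero, (8) shows that a positive fraction of queries is omitted. Suppose therefore that $\alpha\to0$. By (21) and (24), both cutoffs in (7) occur at

$$Z=-(1+o(1))/\alpha=-(1+o(1))\frac{N_\star}N\sqrt{3L}.$$

Applying (F4) to $-Z_i$ gives $\min_iZ_i=-(1+o(1))\sqrt{2\log N}$. If $N\le(1-\varepsilon)N_\star$, then $2\log N\le3L$, so the minimum lies above both cutoffs. If $N\ge(1+\varepsilon)N_\star$, then $2\log N\sim3L$, so the minimum lies below both. The inclusions (7) finish the proof. □

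### A.6 Product tables

*Proof of Corollary 5.* Let $\Sigma_x=\sum_i\pi_ix_ix_i^\top$, and let $\Sigma_a$ be the corresponding matrix of an optimal workflow design. Under the product of these designs, the pair $(i,k)$ has leverage

$$(x_i^\top\Sigma_x^{-1}x_i)(a_k^\top\Sigma_a^{-1}a_k)\le dq.$$

The product design is therefore optimal. By the equivalence theorem, every optimal design $(p_{ik})$ has information matrix $\Sigma_x\otimes\Sigma_a$. On its support, the two factors above equal $d$ and $q$.

Apply the linear map $P\otimes Q\mapsto P\operatorname{tr}(\Sigma_a^{-1}Q)/q$ to the information matrix. It gives $\sum_{i,k}p_{ik}x_ix_i^\top=\Sigma_x$. The query marginal is thus optimal, so it equals $\pi$.

If the $a_k$ are linearly independent, a change of basis makes them the standard basis of $\mathbb R^K$. Then $\Sigma_a=I/K$, and each diagonal block gives $\sum_iKp_{ik}x_ix_i^\top=\Sigma_x$. Pairing with $\Sigma_x^{-1}$ shows that $\sum_iKp_{ik}=1$. Uniqueness gives $p_{ik}=\pi_i/K$, so the support is $\mathcal S\times[K]$.

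In this basis, $V=(\sum_{i\in\mathcal S}x_ix_i^\top)\otimes I$. The two outer sets in (7) depend only on the radial data and have $(1+o(1))s$ elements. Lemma 7 gives conditional second moments $(1+o(1))I$, uniformly over queries. Since $s\ge cdL^4$, (F1) with $\varepsilon=1/L$ shows that the sum of $x_ix_i^\top$ over either set has all eigenvalues $(1+o(1))s$. The sum over $\mathcal S$ lies between these two matrices. Since $\|x_i\|_2^2=(1+o(1))d$ uniformly, (10) follows.

For the first $|\mathcal S|$ queries, apply the same argument to the initial segments of $[N]$ whose sizes equal those of the two outer sets. □
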